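# Byzantine-Robust Distributed SGD Far beyond the Breakdown Point: The Exact Exponent of the Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $b$ of $n$ workers are Byzantine and the honest objectives have $(G,B)$-bounded dissimilarity. SGD with a $(b,\kappa)$-robust aggregation rule is guaranteed to work only if $\kappa B^2<1$, and only down to an error of order $\kappa G^2/(1-\kappa B^2)$. We study the cost of passing these limits on smooth nonconvex problems. Let $K=B^2+G^2/\epsilon^2$.

For all $G$, $B$ and $b<n$, SGD with randomly drifting worker weights and restarts visits an $\epsilon$-stationary point within $(n/(n-b))^{K+4}$ rounds, up to a dimension-free polynomial factor. If $G=0$, $b<n/2$ and a redundancy condition holds, it also identifies such a point.

Conversely, for a fixed Byzantine fraction and $B\to\infty$, every algorithm needs $(n/(n-b))^{(1-o(1))K}$ rounds for either task. The lower bound requires sufficiently many workers and dimensions, and normalized smoothness and redundancy parameters that are at least fixed powers of $K$. When these parameters are subexponential in $K$, the exponent is therefore exact, including its constant. The hard instances are built from a log-correlated Gaussian field on the hyperbolic plane.

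## 1 Introduction

The usual defense against Byzantine workers replaces the average of their gradients by a robust aggregate. Ruan, Wang and Liu (2026) analyze this approach for $(b,\kappa)$-robust rules under $(G,B)$-bounded dissimilarity. Local momentum removes the error caused by stochastic noise, but two limitations remain.

The first is the *error floor*: the squared gradient norm is controlled only down to order $\kappa G^2/(1-\kappa B^2)$. The second is *breakdown*: no guarantee survives when $\kappa B^2\ge1$, even if $G=0$. Since every rule has $\kappa\ge b/(n-2b)$ (Allouah et al., 2023a), a better rule removes neither limitation.

Both limitations concern one quantity,
$$K:=B^2+G^2/\epsilon^2 .$$
The inequality $\kappa K<1$ says exactly that $\kappa B^2<1$ and that $\epsilon^2$ exceeds $\kappa G^2/(1-\kappa B^2)$. Ruan et al. ask whether their lower bounds extend to broader classes of methods, and whether the restriction on dissimilarity can be relaxed. We consider arbitrary methods and arbitrary $K$, and ask how many rounds it takes to reach an $\epsilon$-stationary point.

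**Related work.** Momentum and heterogeneity in Byzantine-robust SGD are studied by Karimireddy et al. (2021, 2022). Shi et al. (2025) and Gaucher et al. (2026) study how quickly the floor can be approached. Allouah et al. (2023b) prove that a floor and the breakdown point $b/n=1/(2+B^2)$ apply to every algorithm that must output one model under the dissimilarity assumption alone.

To pass these limits, one must either return several candidates, as in list-decodable learning (Charikar et al., 2017), or assume that the solution is identifiable. Gupta and Vaidya (2020) characterize identifiability by $2b$-redundancy, and Liu et al. (2021) give an approximate version. Their general algorithms enumerate the $\binom nb$ possible honest sets. We treat both options. We know of no earlier determination of the exact exponent for either.

**Our contributions.**

- **Convergence analysis (upper bounds).** A weighted SGD method with restarts visits an $\epsilon$-stationary point in $(n/(n-b))^{K+4}\cdot\mathrm{poly}$ rounds. Each round costs the server $O(nd)$ operations. When $G=0$, $b<n/2$ and Assumption 2.4 holds, the server can select such a point at the same exponential cost.
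- **Tightness (lower bounds).** For a fixed Byzantine fraction and $B\to\infty$, no algorithm improves the exponent by any constant factor, whatever the value of $G/\epsilon$. The hard instances have large $n$ and $d$, exact gradients, and polynomially large smoothness and redundancy parameters.

| Result | Regime | Guarantee | Rounds |
|---|---|---|---|
| Ruan et al. (2026) | $\kappa K$ below a constant | average over iterates | polynomial |
| Liu et al. (2021) | redundancy, $b<n/2$ | one model | enumerates $\binom nb$ sets |
| Theorem 3.1 | all $G,B$, $b<n$ | best iterate | $(\frac n{n-b})^{K+4}\,\mathrm{poly}$ |
| Theorem 3.2 | $G=0$, Assumption 2.4 | one model | $(\frac n{n-b})^{B^2}\,\mathrm{poly}$ |
| Theorem 4.1 | $B\to\infty$, large instances | lower bound for both | $(\frac n{n-b})^{(1-o(1))K}$ |

**Paper outline.** Section 2 describes the model and the algorithm. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. The appendices contain the proofs.

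**Notation.** Norms are Euclidean, logarithms are natural, and $a_+=\max\{a,0\}$. Superscripts index iterations and subscripts index workers.

## 2 Problem Setup and Algorithmic Framework

### 2.1 Problem Setup

The unknown honest set $\mathcal H\subset[n]$ has size $h=n-b\ge1$. Each honest worker has a differentiable objective $f_i:\mathbb R^d\to\mathbb R$. For $S\subset\mathcal H$, let $f_S=|S|^{-1}\sum_{i\in S}f_i$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla f_{\mathcal H}(x)\|\le\epsilon$.

**Assumption 2.1 (Smoothness).** The gradient $\nabla f_{\mathcal H}$ is $L$-Lipschitz, and $f_{\mathcal H}(x^0)-f_{\mathcal H}^*\le\Delta$, where $f_{\mathcal H}^*=\inf f_{\mathcal H}$.

**Assumption 2.2 ($(G,B)$-bounded dissimilarity).** For all $x$,
$$\mathcal D(x):=\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f_{\mathcal H}(x)\|^2\le G^2+B^2\|\nabla f_{\mathcal H}(x)\|^2 .$$

**Assumption 2.3 (Stochastic oracle).** Honest workers can draw independent, unbiased stochastic gradients of variance at most $\sigma^2$.

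The next assumption is used only to select one of the iterates.

**Assumption 2.4 (Redundancy).** We have $b<n/2$, and for all $x$ and all $S\subset\mathcal H$ with $|S|=n-2b$,
$$\|\nabla f_{\mathcal H}(x)\|^2\le\frac{\theta^2}{h}\sum_{i\in S}\|\nabla f_i(x)\|^2 .$$

Thus $n-2b$ honest workers cannot all be stationary at a wrong point. The related *$2b$-redundancy* of Gupta and Vaidya requires $\arg\min f_S=\arg\min f_{\mathcal H}$ whenever $|S|\ge n-2b$. If these $f_S$ are also $\mu$-strongly convex, Assumption 2.4 holds with $\theta=(L/\mu)\sqrt{h/(n-2b)}$.

Some condition of this kind is necessary for selection. Give $n-2b$ workers the zero objective, and give two groups of $b$ workers the objectives $(x-1)^2$ and $(x+1)^2$. Either group may be the Byzantine one, and in both cases $G=0$ and $B^2=(n-2b)/b$.

In each *round*, the server broadcasts a point and the honest workers return mini-batch gradients there. The server may be any randomized function of the history and may use worker identities. Byzantine workers know everything except random numbers that have not yet been drawn.

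### 2.2 The Random-Weight DSGD Framework

**Algorithm 1 (RW-DSGD, one run).** Start from $x^0$ with weights $w_i^0=1/n$. For $t=0,\dots,N$:

1. Broadcast $x^t$ and receive vectors $g_i^t$. An honest worker sends the mean of $m$ stochastic gradients.
2. Project each $g_i^t$ onto the ball of radius $\tau$ about the origin, obtaining $u_i^t$. Set $v^t=\sum_{i=1}^n w_i^tu_i^t$.
3. Set $x^{t+1}=x^t-\gamma v^t$.
4. Draw $\xi^t\sim\mathcal N(0,I_d)$ and set
$$w_i^{t+1}\propto w_i^t\exp\Big(\beta\langle u_i^t-v^t,\xi^t\rangle-\tfrac{\beta^2}2\|u_i^t-v^t\|^2\Big),\qquad\sum_iw_i^{t+1}=1 .$$

Step 4 is a discrete version of stochastic localization (Eldan, 2013), driven by the workers' current messages. It makes no attempt to detect outliers. We use the parameters
$$p=K+4,\qquad\Lambda=3+p\log\frac nh,\qquad\tau=p^2\sqrt{\Lambda L\Delta},\qquad\beta=\frac1{p\tau},$$
$$\gamma=\frac{K+1}{p^5\Lambda L},\qquad m=\max\Big\{1,\Big\lceil\frac{8p^2\sigma^2}{\epsilon^2}\Big\rceil\Big\},\qquad N=\Big\lceil\frac{4p^5\Lambda^2L\Delta}{\epsilon^2}\Big\rceil .$$

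## 3 Convergence Analysis of RW-DSGD

### 3.1 Reaching and Selecting a Stationary Point

**Theorem 3.1 (Best iterate).** Suppose that Assumptions 2.1–2.3 hold, with any $G,B\ge0$ and $b<n$. For every $\epsilon>0$, one run satisfies
$$\mathbb P\Big(\min_{t\le N}\|\nabla f_{\mathcal H}(x^t)\|\le\epsilon\Big)\ge0.3\Big(\frac hn\Big)^{K+4}.$$
Consequently, with probability at least $1-\delta$, restarted runs broadcast an $\epsilon$-stationary point within
$$T_1(\epsilon,\delta)=(N+1)\Big\lceil4\Big(\frac nh\Big)^{K+4}\log\frac1\delta\Big\rceil$$
rounds.

**Theorem 3.2 (Single output).** Suppose that Assumptions 2.1–2.4 hold with $G=0$ and any $B$. Let $\epsilon'=\epsilon/(\theta(B+3))$ and $T_1=T_1(\epsilon',\delta/2)$. In $O(T_1\log(2T_1/\delta))$ rounds, the server can output one point that is $\epsilon$-stationary with probability at least $1-\delta$.

In Theorem 3.2 we have $K=B^2$, so the exponent depends on neither $\epsilon$ nor $\theta$.

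### 3.2 Discussions and General Remarks

**The floor as a rate.** Fix all problem parameters, with $G>0$ and $b\ge1$, and let the round budget $T$ grow. At any fixed confidence level, Theorem 3.1 gives
$$\min_{t\le T}\|\nabla f_{\mathcal H}(x^t)\|^2\le(1+o(1))\frac{\kappa_TG^2}{1-\kappa_TB^2},\qquad\kappa_T=\frac{\log(n/h)}{\log T}.$$
This is the floor of Ruan et al. with a coefficient that tends to zero. It does not contradict Allouah et al. (2023b), because the server need not know which iterate is best.

**Where the exponent comes from.** A sample of $K$ workers is entirely honest with probability $(h/n)^K$. In that event, at a fixed point that is not $\epsilon$-stationary, its mean gradient has mean squared error at most $\|\nabla f_{\mathcal H}\|^2$. This is Maurey's sampling argument (Pisier, 1981).

That argument fails along a trajectory, since the iterates depend on the sample. Resampling at every step would multiply the exponent by the number of steps. Theorem 3.1 pays the exponent only once.

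## 4 Lower Bounds for the Round Complexity

**Theorem 4.1.** Fix $\alpha,\eta_0\in(0,1)$. There is a constant $B_0(\alpha,\eta_0)$ with the following property. Let $B\ge B_0$, $G\ge0$, $\epsilon>0$ and $L\Delta\ge K^{11}\epsilon^2$. Let $n$ and $d$ be sufficiently large in terms of $\alpha,\eta_0,K$, and let $h=\lceil\alpha n\rceil$. For every randomized algorithm using
$$T\le\alpha^{-(1-\eta_0)K}$$
rounds, there is an instance satisfying Assumptions 2.1–2.3, with $\sigma=0$, on which the following holds with probability at least $3/4$: neither the output nor any broadcast point is $\epsilon$-stationary.

If $\alpha>1/2$, the instance also satisfies $2b$-redundancy and Assumption 2.4 with $\theta=K^7$.

For $h=\lceil\alpha n\rceil$, let $T^*_{\rm visit}$ be the least number of rounds that suffices, for all $n$ and $d$, to broadcast an $\epsilon$-stationary point with probability $1/2$ under Assumptions 2.1–2.3. Define $T^*_{\rm output}$ likewise for a single output under Assumptions 2.1–2.4. The three theorems give the following.

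**Corollary 4.2 (Exact exponent).** Fix $\alpha\in(0,1)$. Let $B\to\infty$, with $G/\epsilon$ arbitrary and $K^{11}\le L\Delta/\epsilon^2\le e^{o(K)}$. Then
$$T^*_{\rm visit}=\alpha^{-(1+o(1))(B^2+G^2/\epsilon^2)} .$$
If also $G=0$, $\alpha>1/2$ and $K^7\le\theta\le e^{o(K)}$, then
$$T^*_{\rm output}=\alpha^{-(1+o(1))B^2}.$$

**Idea of the construction.** We index about $e^R$ possible honest sets by points $\omega$ on the boundary of the hyperbolic disc. At an interior point, a worker's loss is essentially the negative log-probability that it is honest, given that $\omega$ lies near that point.

Learning that a worker is honest carries $\log(1/\alpha)$ units of information. We spread this information evenly over $R$ scales, which gives relative dissimilarity about $R/\log(1/\alpha)$. A branching tree would lose a constant factor at its branch points. The disc does not, because of the identity $|z-q_\omega|=1$ in (2) below. This use of conformal invariance was suggested by the eigenvalue argument of Hersch (1970).

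**Comparison to previous lower bounds.** The bounds of Ruan et al. (2026) and Shi et al. (2025) concern methods that use an adversarially chosen aggregation rule. Those of Karimireddy et al. (2022) and Allouah et al. (2023b) use two indistinguishable instances, so two candidates defeat them. Theorem 4.1 covers all algorithms, counts every iterate as a candidate, and holds on identifiable instances. Its Byzantine workers simply report gradients of fixed functions.

## 5 Conclusion

For a fixed Byzantine fraction and large $B$, each unit of $B^2+G^2/\epsilon^2$ asymptotically multiplies the number of rounds by $n/(n-b)$. The upper bound holds for every $B$, but we do not determine the optimal constant in the exponent when $B$ is bounded and $G/\epsilon\to\infty$. Our hard instances are nonconvex, and we have not quantified how large $n$ and $d$ must be. The exact exponent for convex local losses also remains open here.

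## A Proof of the Convergence Results

### A.1 Technical Lemma and Notations

Fix a round, omit its superscript, and mark updated quantities with a prime. Write
$$\bar u=\frac1h\sum_{i\in\mathcal H}u_i,\qquad e=\bar u-v,\qquad V=\frac1h\sum_{i\in\mathcal H}\|u_i-\bar u\|^2,\qquad Q(w)=\prod_{i\in\mathcal H}(hw_i)^{1/h}.$$
We have $Q(w^0)=h/n$, and $Q\le1$ by the AM–GM inequality. The quantity $-\log Q$ is the relative entropy potential familiar from Kivinen and Warmuth (1997).

**Lemma A.1.** For any received vectors,
$$\mathbb E_\xi\,Q(w')^p\ge Q(w)^p\exp\Big(\frac{p\beta^2}2\big[(p-2)\|e\|^2-V\big]\Big).$$

*Proof.* Let $Z(\xi)$ be the normalizing sum in Step 4. Then
$$\frac{Q(w')^p}{Q(w)^p}=Z(\xi)^{-p}\exp\Big(p\beta\langle e,\xi\rangle-\frac{p\beta^2}2(V+\|e\|^2)\Big).$$
Shifting the Gaussian variable shows that the expectation of this ratio is
$$\exp\Big(\frac{p\beta^2}2\big[(p-1)\|e\|^2-V\big]\Big)\,\mathbb E\,Z(\xi+p\beta e)^{-p}.$$
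Since $\sum_iw_i(u_i-v)=0$ and $|\langle u_i,e\rangle|\le\tau\|e\|$, Hoeffding's lemma gives
$$\mathbb E\,Z(\xi+p\beta e)=\sum_iw_i\exp\big(p\beta^2\langle u_i-v,e\rangle\big)\le\exp\big(\tfrac12p^2\beta^4\tau^2\|e\|^2\big)=\exp\big(\tfrac12\beta^2\|e\|^2\big).$$
Jensen's inequality for $Z\mapsto Z^{-p}$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

Define the Lyapunov function
$$M^t=Q(w^t)^p\exp\big(-(f_{\mathcal H}(x^t)-f_{\mathcal H}^*)/\Delta\big)\in[0,1].$$
Let $S$ be the first $t$ at which $x^t$ is $\epsilon$-stationary, or $f_{\mathcal H}(x^t)-f_{\mathcal H}^*>\Lambda\Delta$, or $t=N$. Consider a round $t<S$, and write $\nabla=\nabla f_{\mathcal H}(x^t)$. By smoothness, $\epsilon^2<\|\nabla\|^2\le2L\Lambda\Delta$.

Since $\gamma\le1/L$,
$$f_{\mathcal H}(x')\le f_{\mathcal H}(x)-\tfrac\gamma2\|\nabla\|^2+\tfrac\gamma2\|v-\nabla\|^2 .$$
Young's inequality gives
$$(K+1)\|v-\nabla\|^2\le(K+2)\|e\|^2+p^2\|\bar u-\nabla\|^2 .$$
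Our parameters satisfy $\gamma/\Delta=(K+1)p\beta^2$ and $p-2=K+2$. The terms in $\|e\|^2$ therefore cancel against Lemma A.1:
$$\mathbb E_\xi M'\ge M\exp\big(\tfrac12p\beta^2X\big),\qquad X=(K+1)\|\nabla\|^2-V-p^2\|\bar u-\nabla\|^2. \tag{1}$$
The variable $X$ does not depend on the Byzantine messages.

We now take expectations over the honest gradients. Projection is nonexpansive, so it does not increase variances. Hence
$$\mathbb EV\le K\|\nabla\|^2+\sigma^2/m,\qquad\mathbb E\|\bar u-\mathbb E\bar u\|^2\le\sigma^2/m .$$
Using $(\|g\|-\tau)_+\le\|g\|^2/(4\tau)$, we also have
$$\|\mathbb E\bar u-\nabla\|\le\frac{(K+1)\|\nabla\|^2+\sigma^2/m}{4\tau}\le\frac{p\|\nabla\|^2}{4\tau}.$$
It follows that
$$\mathbb EX\ge\|\nabla\|^2-\frac{(1+p^2)\sigma^2}m-\frac{p^4\|\nabla\|^4}{16\tau^2}\ge\frac78\|\nabla\|^2-\frac{\epsilon^2}4\ge\frac{\epsilon^2}2 .$$

Put $c=p\beta^2\epsilon^2/4$, so that $cN\ge\Lambda$. By (1) and Jensen's inequality, $\exp(-c(t\wedge S))M^{t\wedge S}$ is a bounded submartingale. Its final value is at most $1$, and is at most $\exp(-\Lambda)$ unless $x^S$ is $\epsilon$-stationary. Thus
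$$\mathbb P(x^S\text{ is $\epsilon$-stationary})\ge M^0-\exp(-\Lambda)\ge\big(\exp(-1)-\exp(-3)\big)(h/n)^p\ge0.3\,(h/n)^p .$$
This bound holds conditionally on all earlier runs, which gives the statement about restarts. ∎

### A.3 Proof of Theorem 3.2

Apply Theorem 3.1 with accuracy $\epsilon'$ and failure probability $\delta/2$. Then rebroadcast each of the $T_1$ points $2\lceil4\log(2T_1/\delta)\rceil+1$ times. In each repetition, compute by sorting
$$s=\min_{|U|=h}\Big(\frac1h\sum_{i\in U}\|g_i\|^2\Big)^{1/2}.$$
Output a point whose median score is smallest.

By Markov's inequality, a repetition at $x$ satisfies $\frac1h\sum_{i\in\mathcal H}\|g_i-\nabla f_i(x)\|^2\le\epsilon'^2$ with probability at least $3/4$. In that event,
$$\theta^{-1}\|\nabla f_{\mathcal H}(x)\|-\epsilon'\le s\le\sqrt{1+B^2}\,\|\nabla f_{\mathcal H}(x)\|+\epsilon' .$$
For the upper bound, take $U=\mathcal H$. For the lower bound, use Assumption 2.4 and $|U\cap\mathcal H|\ge n-2b$.

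By Hoeffding's inequality and a union bound, all median scores obey these bounds with probability at least $1-\delta/2$. If some candidate is $\epsilon'$-stationary, the output then has gradient norm at most $\theta(\sqrt{1+B^2}+2)\epsilon'\le\epsilon$. ∎

## B Proof of the Lower Bound

The notation of Appendix A and Section 2.2 is no longer in force. Set
$$\eta=\eta_0/100,\qquad a=\log(1/\alpha),\qquad R=\frac{aK}{1+30\eta},\qquad R'=(1-\eta)R .$$
Constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$ and $\eta$. By increasing $B_0$, we may assume that $R$ is sufficiently large.

### B.1 Random Losses on the Hyperbolic Disc

Give the unit disc the metric $|dz|/(1-|z|^2)$. We identify the gradient of a real function $F$ in this metric with the complex number $DF=(1-|z|^2)(\partial_1F+\mathrm i\,\partial_2F)$. For $|\omega|=1$, define
$$r(z)=-\log(1-|z|^2),\qquad\ell_\omega(z)=-\log|z-\omega|,\qquad q_\omega=D\ell_\omega=\frac{(1-|z|^2)\omega}{1-\bar z\omega}.$$
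Direct calculation gives
$$Dr=2z,\qquad|q_\omega|=e^{\ell_\omega-r}\le2,\qquad|z-q_\omega|=\Big|\frac{z-\omega}{1-\bar z\omega}\Big|=1. \tag{2}$$
Let $\Omega=\{r\le R'+2\}$, a compact disc.

**Lemma B.1.** There are a constant $C_0$, a random smooth function $\phi$ on $\Omega$ with $\mathbb E\|\phi\|_{C^2}^2<\infty$, and events $\mathcal E_\omega$ of probability greater than $\alpha$, such that the following holds. Write $\mathbb E_\omega=\mathbb E[\,\cdot\mid\mathcal E_\omega]$, $F_\omega=\mathbb E_\omega\phi$ and $g=|DF_\omega|$. For all $\omega$, at every point of $\Omega$:

- (a) $g\ge1$, and $\mathbb E_\omega|D\phi|^2\le\min\{\mathcal V,C_0R\}$, where $\mathcal V=(1+\eta)R/a+C_0(g^2-1)$.
- (b) $\mathbb E_\omega(\phi-F_\omega)^2\le\eta^4R^3/a$.
- (c) $\langle DF_\omega,Dr\rangle\ge1$ whenever $r-\ell_\omega\ge\eta R$.
- (d) $F_\omega$ and its first two covariant derivatives are $O(R^{3/2})$.

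*Proof.* We use two standard Gaussian facts. Let $(\xi,Y,Y')$ be centered Gaussian, and let $H$ be smooth with all derivatives of polynomial growth. Integration by parts gives
$$\mathbb E[\xi H(Y,Y')]=\mathbb E[\xi Y]\,\mathbb E\partial_1H+\mathbb E[\xi Y']\,\mathbb E\partial_2H. \tag{3}$$
Gaussian interpolation shows that $\mathbb EH(Y,Y')$ is Lipschitz in the covariance matrix on bounded sets.

**Step 1: a martingale with constant information rate.** Let $\Phi$ be the standard normal distribution function and $W_s$ a Brownian motion. For $\alpha'\in(\alpha,1)$ and $0\le s<1$, put
$$P(y,s)=\Phi\Big(\frac{y+\Phi^{-1}(\alpha')}{\sqrt{1-s}}\Big),\qquad\Psi=\log P,\qquad J(s)=\frac1{\alpha'}\mathbb E\big[(P\Psi_y^2)(W_s,s)\big].$$
Both $P(W_s,s)$ and $P_y(W_s,s)$ are martingales, and
$$2\Psi_s+\Psi_{yy}=-\Psi_y^2. \tag{4}$$
For $s\le s_1<1$, all derivatives of $P$ and $\Psi$ have polynomial growth in $y$. In particular, $J$ is smooth and positive on $[0,s_1]$.

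The martingale $P(W_s,s)$ starts at $\alpha'$ and tends to $0$ or $1$. Itô's formula for $P\log P$ therefore gives
$$I:=\frac12\int_0^{s_1}J=\frac{\mathbb E(P\log P)(W_{s_1},s_1)}{\alpha'}-\log\alpha'\ \longrightarrow\ \log\frac1{\alpha'}\qquad(s_1\uparrow1).$$
Fix $\alpha'$ and $s_1$ so that $I\ge a/(1+\eta/4)$. Define the smooth increasing bijection $s:[0,1]\to[0,s_1]$ by $\int_0^{s(t)}J=2It$. Then
$$s'(t)J(s(t))=2I. \tag{5}$$

**Step 2: the Gaussian field.** For $1\le k\le e^R$, put $t_k=(\log k)/R$ and $a_k=s'(t_k)/(kR)$. Let $X_k$ be independent complex variables whose real and imaginary parts are independent standard normals. Define
$$Y(z)=\operatorname{Re}\sum_k\sqrt{a_k}X_kz^k,\qquad\text{so that}\qquad\mathbb EY(z)Y(z')=\operatorname{Re}\sum_ka_k(z\bar z')^k .$$
Let $\mathcal E_\omega$ be the event that an independent uniform variable on $[0,1]$ is at most $P(Y(\omega),s_1)$. Since $\mathbb EY(\omega)^2=\sum a_k=s_1+O(1/R)$, we have $\mathbb P(\mathcal E_\omega)=\alpha'+O(1/R)>\alpha$.

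For $|\zeta|\le1$ with $\ell=-\log|1-\zeta|\le R$,
$$\operatorname{Re}\sum_ka_k\zeta^k=s(\ell_+/R)+O(1/R). \tag{6}$$
For $k\le e^\ell$, this follows from $|\zeta^k-1|\le ke^{-\ell}$ and comparison of $\sum a_k$ with an integral. For $k>e^\ell$, sum by parts. The partial sums of $\zeta^k$ are at most $2e^\ell$, while the supremum and total variation of $a_k$ are $O(e^{-\ell}/R)$.

Fix $z\in\Omega$. Write $t=r(z)/R$, $s=s(t)$, $s'=s'(t)$, $Y=Y(z)$, $Y'=Y(\omega)$ and
$$\lambda=\big(s(t)-s((\ell_\omega)_+/R)\big)_+ .$$
By (2) and (6),
$$\mathbb EY^2=s+O(1/R),\qquad\mathbb EYY'=s-\lambda+O(1/R). \tag{7}$$
Since $\lambda\le C\min\{r,(r-\ell_\omega)_+\}/R$, we also have
$$\lambda|q_\omega|=O(1/R),\qquad\lambda^2e^{-r}=O(R^{-2}). \tag{8}$$

The covariances of the gradient are
$$\mathbb E[DY\cdot Y(z')]=e^{-r}\sum_kka_k\bar z^{k-1}z'^k,\qquad\mathbb E|DY|^2=2e^{-2r}\sum_kk^2a_k|z|^{2k-2}.$$
Both $e^{-r}|z|^{k-1}$ and $e^{-2r}k|z|^{2k-2}$ are at most $b_k:=2e^{-r}\exp(-ke^{-r}/2)$. Comparison with an integral gives
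$$\sum_{k\ge1}b_k|t_k-t|^j=O(R^{-j}),\qquad j=1,2. \tag{9}$$
Set $a_k=0$ for $k>e^R$. Since $t\le1-\eta/2$, we have $|Rka_k-s'|\le C|t_k-t|$ for every $k$. We may therefore replace $ka_k$ by $s'/R$ and sum the geometric series. With errors $O(R^{-2})$ in each case,
$$\mathbb E[DY\cdot Y]=\frac{s'z}R,\qquad\mathbb E[DY\cdot Y']=\frac{s'q_\omega}R,\qquad\mathbb E|DY|^2=\frac{2s'}R. \tag{10}$$

**Step 3: the main loss.** Let $\phi_1=-\frac R{2I}\Psi(Y,s)$. Then
$$D\phi_1=-\frac R{2I}\Psi_y\,DY-\frac{s'}I\Psi_s\,z .$$
Define
$$V_1=\frac{s'}{2I}\cdot\frac{\mathbb E[\Psi_y^2\,P(Y',s_1)]}{\mathbb P(\mathcal E_\omega)},\qquad V_2=\frac{s'}{2I}\cdot\frac{\mathbb E[\Psi_y\,P_y(Y',s_1)]}{\mathbb P(\mathcal E_\omega)}.$$
If $(Y,Y')$ is replaced by $(W_s,W_{s_1})$, both expectations equal $\alpha'J(s)$ by the martingale property. Hence (5), (7) and Gaussian interpolation give
$$V_1,V_2=1+O(\lambda+1/R).$$

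Apply (3) with $H=\Psi_y(Y,s)P(Y',s_1)$, and use (4) and (10). This yields
$$\mathbb E_\omega D\phi_1=V_1z-V_2q_\omega+O(1/R). \tag{11}$$
Integrating by parts twice gives $\mathbb E_\omega[\Psi_y^2|DY|^2]=\mathbb E|DY|^2\,\mathbb E_\omega\Psi_y^2+O(R^{-2})$, because both cross-covariances in (10) are $O(1/R)$. Therefore
$$(\mathbb E_\omega|D\phi_1|^2)^{1/2}\le\sqrt{RV_1/I}+O(1). \tag{12}$$

**Step 4: a correction for distant $\omega$.** When $\lambda$ is not small, the second moment in (12) may exceed $R/I$ by a constant factor. We compensate by increasing the mean gradient.

Let $\mu=\mathbb EP_y(Y',s_1)/\mathbb P(\mathcal E_\omega)$. This number does not depend on $\omega$ and lies between two positive constants. By (3), $\mathbb E_\omega\xi=\mu\,\mathbb E[\xi Y']$ for every linear functional $\xi$ of the field.

Put $\Gamma=\gamma_0\sqrt R$, where $\gamma_0\in(0,1]$ is chosen below. The constants in $O(\cdot)$ in this proof do not depend on $\gamma_0$. Define
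$$\phi_2=\Gamma R\Big(\mu\int_0^ts(v)\,dv-\operatorname{Re}\sum_k\sqrt{a_k}\,(t-t_k)X_kz^k\Big).$$
Then $D\phi_2=2\Gamma(\mu s-Y)z-\Gamma R\,\Xi$, where $\Xi$ is the Gaussian term obtained by differentiating the powers $z^k$. By (9), $\mathbb E|\Xi|^2=O(R^{-3})$ and $\mathbb E[\Xi Y']=O(R^{-2})$. Using (7), we obtain
$$\mathbb E_\omega D\phi_2=2\Gamma\mu\lambda z+O(\Gamma/R),\qquad\mathbb E_\omega|D\phi_2|^2=O(\Gamma^2). \tag{13}$$

**Step 5: verification.** By (8), (11) and (13), for large $R$,
$$\mathbb E_\omega D(\phi_1+\phi_2)=z-q_\omega+Az+O(R^{-1/2}),\qquad\Gamma\mu\lambda\le A\le3\Gamma\mu\lambda. \tag{14}$$
By (2) and (8),
$$|z-q_\omega+Az|^2\ge1-2A|q_\omega|+A^2(1-e^{-r})\ge1+A^2-O(R^{-1/2}).$$
Set $\phi=(1+\eta/20)(\phi_1+\phi_2)$. For large $R$, it follows that
$$g^2\ge1+\gamma_0^2\mu^2R\lambda^2. \tag{15}$$

By (12) and (13), for small enough $\gamma_0$,
$$\mathbb E_\omega|D(\phi_1+\phi_2)|^2\le\frac RI\big(1+C\lambda+C\gamma_0+CR^{-1/2}\big)\le\Big(1+\frac\eta4\Big)\frac RI+O(R\lambda^2).$$
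The last step uses $C\lambda\le\eta/8+2C^2\lambda^2/\eta$. Together with (15), the choice of $I$ and $\lambda\le1$, this proves (a).

We have $(\mathbb E_\omega\phi^2)^{1/2}=O(R+\gamma_0R^{3/2})$, which gives (b) after decreasing $\gamma_0$. If $r-\ell_\omega\ge\eta R$, then $|q_\omega|$ and $1-|z|^2$ are exponentially small, so (14) gives (c).

For (d), the first two covariant derivatives of $r$ are bounded. Those of the two Gaussian series have bounded variance, by (10) and $e^{-4r}\sum_{k\ge2}k^4a_k|z|^{2k-4}=O(1/R)$. The chain rule gives (d). Finally, $\|\phi\|_{C^2}$ is bounded by a polynomial in finitely many $|X_k|$, so it is square integrable. ∎

### B.2 Embedding in Euclidean Space

Regard complex $\ell^2$ as a real Hilbert space, and use the embedding $\iota(z)=(z^k/\sqrt k)_{k\ge1}$ of Bieberbach (1932). It induces our hyperbolic metric and satisfies
$$\|\iota(z)\|^2=r(z),\qquad\|\iota(z)-\iota(z')\|^2=-\log\Big(1-\Big|\frac{z-z'}{1-z\bar z'}\Big|^2\Big).$$
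The second expression is Möbius invariant, and the closed affine span of the surface is $\ell^2$. Hence every automorphism of the disc extends to an affine isometry of $\ell^2$.

The implicit function theorem at one point therefore gives a tube of uniform radius $2\rho$ around the surface, with $\rho=\rho(\eta)\le1/2$, on which the following hold:

- Each $x$ has a unique nearest surface point $\iota(z)$. We write $z=\pi(x)$ and $\nu=x-\iota(z)$.
- The map $\pi$ is smooth, with uniformly bounded first and second covariant derivatives.
- The differential $d\pi$ vanishes on the normal space. On the tangent plane, it is within $\eta$ of the identity.

Set $\Theta=\|\nu\|^2+(r(z)-R')_+^3$ on the tube, and $\Theta=\infty$ elsewhere. Fix a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $|\psi'|\le2$. Since $\psi\ge0$ and $\psi''$ is bounded, $\psi'^2\le C\psi$. Define
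$$\chi=\psi(\Theta/\rho^2-1),\qquad U=\chi\,\Theta+(1-\chi)(1+\|x\|^2).$$
The function $U$ drains the ambient space into the surface, in the spirit of Vavasis (1993). It is nonnegative and $C^2$, and its Hessian is $O(R)$.

**Lemma B.2.** If $\Theta(x)\ge\rho^2$, then $\|\nabla U(x)\|\ge\rho^2/(2R)$.

*Proof.* If $\Theta>2\rho^2$, then $\nabla U=2x$ and $\|x\|\ge\rho$. Otherwise, $\nabla U=c_1\nabla\Theta+2c_2x$ with $c_1\ge\chi$ and $c_2=1-\chi$.

Let $x_\parallel$ be the projection of $x$ on the tangent plane. It corresponds to $Dr/2=z$, so $\|x_\parallel\|=|z|$. Put $\xi=\nu+(1+r)x_\parallel$. Since $(1+r)|z|^2\ge r$ and $r\le R'+1$,
$$\langle\nabla\Theta,\xi\rangle\ge2\|\nu\|^2+3r(r-R')_+^2\ge\Theta,$$
$$2\langle x,\xi\rangle\ge2\|\nu\|^2-2\sqrt r\,\|\nu\|+2r\ge\|\nu\|^2+r\ge\Theta .$$
Thus $\langle\nabla U,\xi\rangle\ge\rho^2$, while $\|\xi\|\le2R$. ∎

### B.3 Proof of Theorem 4.1

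**The workers.** Let $\omega$ range over the roots of unity of order $N_0=\lfloor e^{(1-3\eta)R}\rfloor$. For $i=1,2,\dots$, draw independent copies $\phi_i$ of the function in Lemma B.1, together with their events. Also draw independent uniform angles $\vartheta_i$. Using one additional real variable $u$, put
$$\tilde\phi_i(z,u)=\phi_i(z)+\cos(u+\vartheta_i).$$

Let $\mathcal H_\omega$ consist of the first $h$ indices for which $\mathcal E_\omega$ occurs, and let $\bar\phi_\omega$ be the mean of $\tilde\phi_i$ over $\mathcal H_\omega$. Since $\mathbb P(\mathcal E_\omega)>\alpha$, almost surely all these sets lie in $[n]$ for large $n$.

Averages of i.i.d. integrable elements of a separable Banach space converge almost surely. Hence $\bar\phi_\omega\to F_\omega$ in $C^2$, and the empirical versions of the second moments in (a) and (b) converge uniformly. The angles in each $\mathcal H_\omega$ become equidistributed. Fix a realization with these properties, and take $n$ large.

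**The instances.** Put
$$\chi_\omega(z)=\psi\Big(\frac{\ell_\omega(z)-(1-3\eta)R}{\eta R}\Big).$$
Call $\{\Theta<\rho^2,\ \ell_\omega(z)\ge(1-2\eta)R\}$ the *core* of $\omega$. It contains a ball of constant radius around $\iota(z_\omega)$, where $z_\omega$ lies on the ray to $\omega$ and $r(z_\omega)=R'$. Let $\beta_\omega(x)\in[0,1]$ be a smooth bump supported in this ball, equal to $1$ near its center, with first and second derivatives $O(1)$.

With $z=\pi(x)$, define
$$f_i^0=R^4U+\chi\,\tilde\phi_i,\qquad f_i^\omega=R^4U+\chi\big[\bar\phi_\omega+\chi_\omega(\tilde\phi_i-\bar\phi_\omega)\big]-R^5\beta_\omega .$$
In instance $\omega$, the honest workers are $\mathcal H_\omega$ and have objectives $f_i^\omega$. Each Byzantine worker $i$ reports gradients of $f_i^0$. The initial point is the origin. The honest objective is
$$f_{\mathcal H}=R^4U+\chi\bar\phi_\omega-R^5\beta_\omega .$$
By (d), its smoothness constant and initial gap are both $O(R^5)$.

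To obtain a finite dimension, restrict $x$ to its first $d'$ complex coordinates. This cannot increase $\mathcal D$. Outside the core, $\nabla_xf_{\mathcal H}$ is a combination of $x$, $\iota(z)$ and unit tangent vectors at $z\in\Omega$, with coefficients bounded for fixed $R$. By compactness, restriction changes this gradient by a uniformly vanishing amount as $d'\to\infty$. We take $d'$ large and add unused coordinates if necessary.

**Gradient and dissimilarity.** There are three regions.

1. If $\Theta\ge\rho^2$, Lemmas B.1 and B.2 give $\|\nabla f_{\mathcal H}\|\ge cR^3$ and $\mathcal D=O(R^3)$.
2. In the core, $\chi_\omega$ and its gradient vanish, so $\mathcal D=0$.
3. Elsewhere, $\Theta<\rho^2$ and $\ell_\omega<(1-2\eta)R$.

In the third region, before restriction,
$$\nabla_xf_{\mathcal H}=2R^4\nu+d\pi^{\top}\big(D\bar\phi_\omega+3R^4(r-R')_+^2Dr\big).$$
The two terms are orthogonal. If $r>R'$, then $r-\ell_\omega\ge\eta R$, so by (c) the multiple of $Dr$ does not decrease the norm of the bracket. For large $n$ and $d'$, we therefore have
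$$\|\nabla f_{\mathcal H}\|\ge(1-2\eta)g. \tag{16}$$
Differentiating $\chi_\omega(\tilde\phi_i-\bar\phi_\omega)$ and using (b) gives
$$\sqrt{\mathcal D}\le(1+\eta)\Big[\chi_\omega\Big(\sqrt{\mathbb E_\omega|D\phi|^2}+2\Big)+|D\chi_\omega|\Big(\eta^2\sqrt{R^3/a}+2\Big)\Big]. \tag{17}$$
Since $|D\chi_\omega|\le4/(\eta R)$ and $\mathcal V\ge R/a$, this is at most $(1+\eta)(1+5\eta)\sqrt{\mathcal V}$.

First suppose that $\epsilon=1$, and multiply all functions by $1/(1-3\eta)$. By (16) and (17), in the third region we now have $\|\nabla f_{\mathcal H}\|>g\ge1$ and
$$\mathcal D\le(1+30\eta)\frac Ra+2C_0(g^2-1)\le K+B^2\big(\|\nabla f_{\mathcal H}\|^2-1\big)=G^2+B^2\|\nabla f_{\mathcal H}\|^2,$$
provided $B_0^2\ge2C_0$. Assumption 2.2 also holds in the first two regions. Moreover, every $1$-stationary point lies in the core.

For general $\epsilon$, replace each function $f$ by $\epsilon\varsigma f(\cdot/\varsigma)$. This multiplies gradients by $\epsilon$. The product of the smoothness constant and the initial gap becomes $O(R^{10})\epsilon^2\le K^{11}\epsilon^2$. A suitable $\varsigma>0$ then gives Assumption 2.1.

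**Redundancy.** Both redundancy properties are invariant under these scalings, so we check them for the unscaled functions. Let $\alpha>1/2$ and $S\subset\mathcal H_\omega$, with $|S|\ge n-2b\ge ch$.

In the first two regions, $\mathcal D\le O(1/R)\|\nabla f_{\mathcal H}\|^2$. The same bound holds in the third region where $\chi_\omega\le R^{-2}$, by (a), (17) and $|D\chi_\omega|^2\le C\chi_\omega/R^2$. At all these points, the triangle inequality gives Assumption 2.4 with $\theta=O(1)$.

At the remaining points, $\|\nabla f_{\mathcal H}\|=O(R^4)$ and $\chi_\omega>R^{-2}$. There, $\partial_uf_i^\omega=-\chi_\omega\sin(u+\vartheta_i)+o(1)$ as $n\to\infty$. Equidistribution of the angles gives
$$\frac1h\sum_{i\in S}|\partial_uf_i^\omega|^2\ge cR^{-4},$$
uniformly in $u$ and $S$. Hence Assumption 2.4 holds with $\theta=O(R^6)\le K^7$.

Outside the support of $\beta_\omega$, (b), (d) and the Cauchy–Schwarz inequality give $f_S\ge-O(R^{3/2})$. On that support, $f_S=f_{\mathcal H}$, and this function takes values below $-R^5/2$. Thus $f_S$ and $f_{\mathcal H}$ have the same minimizers, which is $2b$-redundancy.

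**Indistinguishability.** Let $\mathcal R_\omega$ be the set of points $(x,u)$ for which $x$ is in the tube and $|\pi(x)-\omega|\le e^{-(1-3\eta)R}$. These sets are disjoint, because distinct roots of unity are at least $4/N_0$ apart. The set $\mathcal R_\omega$ contains the core, and hence every $\epsilon$-stationary point of instance $\omega$. Outside $\mathcal R_\omega$, every worker $i$ answers according to $f_i^0$.

Fix the algorithm's random seed and run it against the functions $f_i^0$. Its $T$ broadcast points and its output meet at most $T+1$ of the sets $\mathcal R_\omega$. For every other $\omega$, the execution on instance $\omega$ is identical and contains no $\epsilon$-stationary point.

Averaging over the seed and over $\omega$, some instance has success probability at most $(T+1)/N_0$. Finally,
$$N_0\ge\big\lfloor\alpha^{-(1-33\eta)K}\big\rfloor\ge4\big(\alpha^{-(1-\eta_0)K}+1\big)$$
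once $B_0$ is large enough. The success probability on that instance is therefore at most $1/4$. ∎
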